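\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1}\ \ \textbf{#2.}\ }

\title[The $7/16$ threshold in optimal rotor balancing]
{Optimal rotor balancing with several masses:\\ the $7/16$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A balancing head with any number of masses on a circle is considered. The masses
are moved so as to minimize the integral, in infinite time, of their kinetic
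energy plus the excess squared imbalance. Gnuffi, Pighin and Sakamoto studied the
case of two equal masses. We determine how fast the remaining cost decays in the
worst case, taken over all loads which stay a small fixed margin below the
capacity of the head and all initial positions separated by that margin. The
answer depends only on the share $m_1$ of the heaviest mass. The decay is
exponential if $m_1<7/16$, of exact order $t^{-3}$ if $7/16\le m_1<1/2$, and of
exact order $t^{-1}$ if $m_1\ge 1/2$. The first threshold comes from a general
result for the running cost $\|\dot x\|^2+|F(x)|^2$, with $F$ analytic on a flat
torus. An indefinite fold of $F$ is the limit of a non-exponentially convergent
optimal trajectory if and only if the extreme eigenvalues of its Hessian differ
in modulus by a factor of at least $8$.
\end{abstract}

\maketitle

\section{Introduction}

An active balancing head suppresses the vibrations of a rotor by moving some
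masses around the axis. The head is built before the imbalance it will have to
compensate, the \emph{load}, is known. It is therefore natural to look for a head
which, when driven optimally, settles at a rate independent of the load. The
purpose of this paper is to find all such heads. The design parameters are the
number of masses and the way the total mass is shared among them.

The optimal control formulation is due to Gnuffi, Pighin and Sakamoto \cite{GPS}.
Their heads carry two equal masses. They prove that optimal trajectories converge
to steady optima, exponentially fast if the load is below the capacity of the
head. Their constants depend on the load. As is usual in turnpike theory
\cite{TZ,SZ}, the rate comes from the hyperbolicity of the optimality system. For
steady optima which are not isolated, there are results which assume growth of
the running cost away from its minimizers. Bardi and Kouhkouh
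\cite[Theorem 3.6]{BK} obtain finite length when it grows like a power of the
distance smaller than $3$. Huang, Kalise and Kouhkouh \cite{HKK} obtain
exponential rates for a discounted problem under an inequality between value
function and running cost, which they derive from linear or quadratic growth.

With three or more masses, these hypotheses fail for some loads. At such loads the
balanced configurations include one with all masses on a line. There the
optimality system is not hyperbolic and the running cost grows only quartically
in some directions. We show that optimal trajectories from separated initial
positions avoid these configurations, provided that every mass is less than $7/16$
of the total. In this case, and in no other, the stabilization is exponential
uniformly in the load, on compact sets of loads below capacity and of separated
initial positions. In the remaining cases we find the exact order of the
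worst-case decay. In particular, three equal masses give a uniform exponential
rate, while the head of \cite{GPS} gives only $t^{-1}$.

The main tool is a necessary and sufficient condition for the existence of slow
optimal trajectories at a fold of a general map. Its closest relative lies in
Celestial Mechanics. Barutello and Secchi \cite[Theorem 4.3]{BS} gave a spectral
condition under which a collision orbit of a homogeneous potential has infinite
Morse index; see \cite{BHPT,OP} for the index theory on both sides of that
threshold. Our constant $1/8$ is what their condition formally gives for a
potential of degree $4$, and the necessity part of our proof follows the same
idea. Two further facts are needed here. First, every optimal trajectory which is
not exponentially convergent is asymptotically self-similar, although the
potential is not homogeneous and may vanish on a cone. Second, on the other side
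of the threshold, \emph{equality included}, the slow extremals are global
minimizers, even against competitors ending at other steady optima.

The paper is organized as follows. The model is described in section
\ref{sec:model}. The main results, Propositions \ref{prop:main} and
\ref{prop:fixed}, are stated in subsection \ref{subsec:statement}. Collinear
configurations are analyzed in subsection \ref{subsec:steady}. The criterion at
folds, Proposition \ref{prop:fold}, is proved in subsection \ref{subsec:general}
and applied to the rotor in subsections \ref{subsec:fixed} and
\ref{subsec:main}. A fixed point argument is postponed to the Appendix.

\section{The model}\label{sec:model}

In \cite{GPS} the imbalance is decomposed into two forces, one in the plane of
each head, and the control problem splits into one problem for each head. Hence
it is enough to consider a single head.

The head carries $n\ge2$ mass points on a circle of radius $r_0$ and rotates with
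the rotor at angular velocity $\omega$. As in \cite{GPS}, the points are free to
pass each other. Let $M$ be their total mass and let
\[
m_1\ge m_2\ge\dots\ge m_n>0,\qquad m_1+\dots+m_n=1,
\]
be their shares of it. Their angles in the rotor-fixed frame form the
configuration $\Phi=(\theta_1,\dots,\theta_n)\in\T^n$, where
$\T=\R/2\pi\mathbb{Z}$. We identify the plane of the head with $\C$ and denote its
real scalar product by a dot. In units of $Mr_0\omega^2$, the balancing force is
\[
B(\Phi)\coloneqq\sum_{j=1}^n m_je^{i\theta_j}.
\]
In the same units, the imbalance force is denoted by $-c$. We call $c\in\C$ the
\emph{load}. The capacity of the head is $|c|=1$. The imbalance indicator and its
excess are
\[
G_c(\Phi)\coloneqq|B(\Phi)-c|^2,\qquad \hat G_c\coloneqq G_c-\inf G_c .
\]

\section{The control problem}

The control is the velocity $\dot\Phi$. It is measured by the kinetic energy
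relative to the rotor, that is, by the norm $\|\psi\|^2\coloneqq\sum_jm_j\psi_j^2$.
Given $\Phi_0\in\T^n$, we minimize
\begin{equation}\label{eq:J}
J_c(\Phi)\coloneqq\frac12\int_0^\infty
\left[\|\dot\Phi\|^2+\beta\,\hat G_c(\Phi)\right]dt
\end{equation}
over all $\Phi\in H^1_{loc}([0,+\infty);\T^n)$ with $\Phi(0)=\Phi_0$. Global
minimizers are called \emph{optimal trajectories}. Rescaling time, we assume
$\beta=1$. For $n=2$ and $m_1=m_2=\frac12$, this is the functional of \cite{GPS}
for one head, whose variables are the half-sum and the half-difference of the two
angles.

\subsection{Statement of the main results}\label{subsec:statement}

For $\delta>0$, consider the compact set of data
\[
\mathscr D_\delta\coloneqq\left\{(c,\theta_1,\dots,\theta_n)\ \middle|\
|c|\le1-\delta,\ \ |e^{i\theta_j}-e^{i\theta_k}|\ge\delta\ \text{ for }j\neq k\right\}
\]
and the worst-case residual imbalance after time $t$,
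\[
R_\delta(t)\coloneqq\sup\left\{\int_t^\infty\hat G_c(\Phi(s))\,ds\ \middle|\
\Phi\text{ is optimal for }J_c,\ (c,\Phi(0))\in\mathscr D_\delta\right\}.
\]
By \eqref{eq:EL} below, the integral equals the cost which remains at time $t$.
By Lemma \ref{lem:loj}, every optimal trajectory converges to some steady optimum
$\overline\Phi\in\mathscr S_c\coloneqq\operatorname{argmin}(G_c)$.

\begin{proposition}\label{prop:main}
Fix $n\ge2$ and the masses. For every sufficiently small $\delta>0$ there are
$C,\mu>0$, depending only on $\delta$ and on the masses, such that:
\begin{enumerate}
\item if $m_1<\frac7{16}$, every optimal trajectory with
$(c,\Phi_0)\in\mathscr D_\delta$ satisfies
\begin{equation}\label{eq:exp}
\|\Phi(t)-\overline\Phi\|+\|\dot\Phi(t)\|+\hat G_c(\Phi(t))\le Ce^{-\mu t},
\qquad\forall\,t\ge0,
\end{equation}
and so $R_\delta$ decays exponentially;
\item if $\frac7{16}\le m_1<\frac12$, then
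$C^{-1}t^{-3}\le R_\delta(t)\le Ct^{-3}$ for all $t\ge1$;
\item if $m_1\ge\frac12$, then
$C^{-1}t^{-1}\le R_\delta(t)\le Ct^{-1}$ for all $t\ge1$.
\end{enumerate}
\end{proposition}

We also find all the loads at which a single optimal trajectory can be slow. Here
there is no restriction on the load or on the initial configuration.

\begin{proposition}\label{prop:fixed}
Let $n\ge3$ and $c\in\C$. There exists an optimal trajectory for $J_c$ which does
not satisfy \eqref{eq:exp} for any $C,\mu>0$ if and only if
\[
|c|=1\qquad\text{or}\qquad |c|=|1-2m_j|\ \text{ for some $j$ with }m_j\ge\tfrac7{16}.
\]
Along any such trajectory, $t\,\|\Phi(t)-\overline\Phi\|$ and $t^4G_c(\Phi(t))$
have finite positive limits.
\end{proposition}

\begin{remark}
The exponential rate is due to global optimality and cannot be read off the
Euler--Lagrange equations. Take three equal masses and $c=\frac13$. If
$\dot x=-\sqrt{2/3}\,(1-\cos x)$ and $0<x(0)<\pi$, then $\Phi=(\pi,x,-x)$ solves
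these equations, has finite cost and converges to a balanced configuration like
$1/t$. By Proposition \ref{prop:fixed}, no tail of it is optimal.
\end{remark}

In the proofs, $C$ denotes a positive constant which may change from line to line.

\subsection{The steady problem}\label{subsec:steady}

By the polygon inequalities, the range of $B$ is
\[
\{z\in\C\mid b\le|z|\le1\},\qquad b\coloneqq\max\{0,2m_1-1\}.
\]
The differential $DB(\Phi)\psi=i\sum_jm_je^{i\theta_j}\psi_j$ has rank $2$, unless
$\Phi$ is \emph{collinear}, that is, $e^{i\theta_j}=\epsilon_je^{i\varphi}$ for
some angle $\varphi$ and signs $\epsilon_j=\pm1$. In that case the rank is $1$.
Let $I_\pm\coloneqq\{j\mid\epsilon_j=\pm1\}$, let $n_\pm$ be the number of its
elements and $M_\pm\coloneqq\sum_{j\in I_\pm}m_j$. We choose $\varphi$ so that
$M_+\ge M_-$. Then $|B(\Phi)|=M_+-M_-$, and $\nu\coloneqq-e^{i\varphi}$ is
orthogonal to the range of $DB(\Phi)$.

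\begin{lemma}\label{lem:spec}
Let $\overline\Phi$ be collinear and $c=B(\overline\Phi)$. Let $H$ be the
symmetric operator on $\ker DB(\overline\Phi)$ defined by
$\langle H\psi,\psi\rangle=\nu\cdot D^2B(\overline\Phi)(\psi,\psi)$. If $|c|=1$,
then $H$ is the identity. If $|c|<1$, its eigenvalues are
\[
1\ \ (n_+-1\text{ times}),\qquad -1\ \ (n_--1\text{ times}),\qquad -|c|\ \ (\text{once}).
\]
The eigenspace of $\pm1$ consists of the vectors supported in $I_\pm$ with
$\sum_jm_j\psi_j=0$. If $c=0$, then $\ker H$ is spanned by $(1,\dots,1)$.
\end{lemma}

\begin{proof}
The kernel of $DB(\overline\Phi)$ is $\{\sum_j\epsilon_jm_j\psi_j=0\}$, and
$\langle H\psi,\psi\rangle=\sum_j\epsilon_jm_j\psi_j^2$. This gives the case
$|c|=1$ and the eigenvectors of $\pm1$. If $|c|<1$, their orthogonal complement
in the kernel is spanned by the vector $\psi$ equal to $M_-$ on $I_+$ and to $M_+$
on $I_-$. For this vector, $\|\psi\|^2=M_+M_-$ and
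$\langle H\psi,\psi\rangle=M_+M_-(M_--M_+)$.
\end{proof}

The signature of this form is classical in the theory of planar polygons
\cite{KM}. What matters below is the size of the eigenvalues.

If $m_1\ge\frac12$, we shall use the identity
\begin{equation}\label{eq:heavy}
\re\big(Be^{-i\theta_1}\big)=b+\sum_{j\ge2}m_j\big(1+\cos(\theta_j-\theta_1)\big).
\end{equation}
It shows that $\mathscr S_0$ is the circle
$\Gamma\coloneqq\{\theta_j=\theta_1+\pi\text{ for }j\ge2\}$ and that
\begin{equation}\label{eq:Gamma}
\dist(\Phi,\Gamma)^2\le C\,(|B(\Phi)|-b).
\end{equation}

\begin{lemma}\label{lem:growth}
Let $\overline\Phi\in\mathscr S_c$. Unless $\overline\Phi$ is collinear and
$B(\overline\Phi)=c$, we have $\dist(\cdot,\mathscr S_c)^2\le C\hat G_c$ near
$\overline\Phi$.
\end{lemma}

\begin{proof}
Rotating the frame, we assume $c\ge0$. If $b\le c\le1$, then
$B(\overline\Phi)=c$ and $B$ is a submersion at $\overline\Phi$, so the Implicit
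Function Theorem applies. If $c>1$, the claim follows from $\inf G_c=(c-1)^2$ and
$|B-c|\ge\re(c-B)=c-1+\sum_jm_j(1-\cos\theta_j)$. If $c<b$, then
\[
\hat G_c=(|B|-c)^2-(b-c)^2+2c\,(|B|-\re B)\ge2(b-c)(|B|-b)+2cb\,(1-\cos\arg B).
\]
By \eqref{eq:Gamma}, the first term controls $\dist(\cdot,\Gamma)^2$, which is
enough for $c=0$. For $c>0$ the second term controls the remaining direction,
since $\arg B$ is smooth and equals $\theta_1$ on $\Gamma$.
\end{proof}

\subsection{General results}\label{subsec:general}

Let $\T^n$ carry a constant scalar product, and let $Q:\T^n\to[0,+\infty)$ be real
analytic, with nonempty zero set $\mathscr Z$. We consider
\[
K(x)\coloneqq\int_0^\infty\tfrac12\|\dot x\|^2+Q(x)\,dt,\qquad
V(x_0)\coloneqq\inf_{x(0)=x_0}K(x),\qquad P\coloneqq\sqrt{2Q}.
\]
We use the following facts from \cite[subsection 3.3]{GPS}, whose proofs do not
depend on the choice of the scalar product. For each $x_0$ an optimal trajectory
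exists. Every optimal trajectory is smooth and satisfies
\begin{equation}\label{eq:EL}
\ddot x=\nabla Q(x),\qquad\|\dot x\|=P(x).
\end{equation}
Tails of optimal trajectories are optimal, whence
$V(x(t))=\int_t^\infty P(x(s))^2ds$. This is positive for all $t$ unless $x$ is
constant.

Note that $P\le C\dist(\cdot,\mathscr Z)$. Hence, if $x(t)$ converges
exponentially to a point of $\mathscr Z$, then $\dot x$ and $Q(x)$ decay
exponentially as well. Moreover, if $x_0$ is joined to $x_1$ by a path of length
$L$ on which $P\le p$, then running along it with speed $p$ gives
\begin{equation}\label{eq:path}
V(x_0)\le pL+V(x_1).
\end{equation}

The next two lemmas are variants of the classical argument of \L ojasiewicz
\cite{L}, which was applied to value functions in \cite{BK}.

\begin{lemma}\label{lem:rate}
Let $x$ be a nonconstant optimal trajectory and $W(t)\coloneqq V(x(t))$. Suppose
that $W\le C_0P(x)^{1+\alpha}$ on $[t_0,t_1)$, where $0\le\alpha\le1$ and
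$t_1\le+\infty$. Then, for $t\in[t_0,t_1)$,
\[
\begin{aligned}
W(t)&\le W(t_0)\,e^{-(t-t_0)/C}&&\text{if }\alpha=1,\\
W(t)^{-1/3}&\ge W(t_0)^{-1/3}+(t-t_0)/C&&\text{if }\alpha=\tfrac12,\\
W(t)^{-1}&\ge W(t_0)^{-1}+(t-t_0)/C&&\text{if }\alpha=0.
\end{aligned}
\]
If $\alpha>0$, the length of $x$ on $[t,t_1)$ is at most
$CW(t)^{\alpha/(1+\alpha)}$. Here $C$ depends only on $C_0$ and $\alpha$.
\end{lemma}

\begin{proof}
We have $\dot W=-P^2\le-(W/C_0)^{2/(1+\alpha)}$, which gives the rates. The bound
on the length follows from
$-\frac d{dt}W^{\alpha/(1+\alpha)}=\frac\alpha{1+\alpha}W^{-1/(1+\alpha)}P^2\ge\|\dot x\|/C$.
\end{proof}

In particular, suppose that $V\le C_0P^{1+\alpha}$ in a ball centered at a point
of $\mathscr Z$, with $\alpha>0$. Then optimal trajectories starting close enough
to the center never leave the ball.

\begin{lemma}\label{lem:loj}
Let $\bar x\in\mathscr Z$ and $0<\alpha\le1$.
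\begin{enumerate}
\item If $P^{2-\alpha}\le C\|\nabla Q\|$ near $\bar x$, then $V\le CP^{1+\alpha}$
near $\bar x$.
\item Every optimal trajectory converges to a point of $\mathscr Z$.
\item If $\dist(\cdot,\mathscr Z)\le CP$ near $\bar x$, then every optimal
trajectory with limit $\bar x$ converges exponentially.
\end{enumerate}
\end{lemma}

\begin{proof}
Along the flow of $-\nabla Q$ we have $-\frac d{dt}P^\alpha\ge\|\nabla Q\|/C$.
Hence the orbit of a point $x_0$ close to $\bar x$ has length at most
$CP(x_0)^\alpha$, stays near $\bar x$ and converges to a zero of $Q$. Since $P$
decreases along it, \eqref{eq:path} gives (1).

By the \L ojasiewicz gradient inequality \cite{L}, the hypothesis of (1) holds at
each point of $\mathscr Z$ for some $\alpha>0$. As $\mathscr Z$ is compact and $V$
is bounded, $V\le CP^{1+\alpha}$ on all of $\T^n$ for some $\alpha>0$. By Lemma
\ref{lem:rate}, optimal trajectories have finite length, and (2) follows.

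In (3), apply \eqref{eq:path} to the segment leading to a nearest point of
$\mathscr Z$. We get $V\le CP^2$ near $\bar x$, and Lemma \ref{lem:rate} applies
with $\alpha=1$.
\end{proof}

From now on $Q=\frac12|F|^2$, with $F:\T^n\to\R^k$ real analytic, so that $P=|F|$.
Let $\bar x$ be a zero of $F$ at which $DF$ has rank $k-1$. Set
$N\coloneqq\ker DF(\bar x)$, let $\nu$ be a unit vector orthogonal to the range of
$DF(\bar x)$, and define the symmetric operator $H:N\to N$ by
\[
\langle Hy,y\rangle=\nu\cdot D^2F(\bar x)(y,y).
\]
We call $\bar x$ a \emph{fold} if $H$ is invertible or, more generally, if $Q$ is
invariant under the translations in $\ker H$. We call a nonzero eigenvalue
$\lambda$ of $H$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac{\lambda'}{\lambda}\ge-\frac18\qquad\text{for every eigenvalue $\lambda'$ of $H$.}
\end{equation}

\begin{proposition}\label{prop:fold}
Let $\bar x$ be a fold.
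\begin{enumerate}
\item Let $x$ be an optimal trajectory with limit $\bar x$. Either $x$ converges
exponentially, or there is an admissible eigenvalue $\lambda$ such that, as
$t\to+\infty$,
\begin{equation}\label{eq:slow}
t\,\|x(t)-\bar x\|\longrightarrow\frac2{|\lambda|},\qquad
t^2F(x(t))\longrightarrow\frac2\lambda\,\nu .
\end{equation}
\item Conversely, let $\lambda$ be admissible, $Hv=\lambda v$ and
$\|v\|=2/|\lambda|$. Then there exists an optimal trajectory which satisfies
\eqref{eq:slow} and $x(t)=\bar x+v/t+o(1/t)$.
\end{enumerate}
\end{proposition}

If $H$ is indefinite, an admissible eigenvalue exists exactly when its largest
and smallest eigenvalues differ in modulus by a factor of at least $8$.

We prepare the proof. We work on the universal cover, with $\bar x=0$. Since $Q$
does not depend on the component of $x$ in $\ker H$, that component is constant
along optimal trajectories, and a trajectory in $(\ker H)^\perp$ is optimal if and
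only if it is optimal within this subspace. Restricting $F$ to it, \emph{we may
assume that $H$ is invertible}.

Write $x=y+z$ with $y\in N$ and $z\in N^\perp$. Set $r\coloneqq\|x\|$,
$q(y)\coloneqq\frac12\langle Hy,y\rangle$, and $F=f\nu+g$ with $g\perp\nu$. The
restriction $A:N^\perp\to\nu^\perp$ of $DF(0)$ is invertible, and $\nabla f(0)=0$.
By Taylor's formula,
\begin{equation}\label{eq:taylor}
\begin{aligned}
g&=Az+O(r^2),& f&=q(y)+O(r\|z\|+r^3),\\
\nabla_zQ&=A^*g+O(r|F|),\qquad& \nabla_yQ&=f\,\big(Hy+O(\|z\|+r^2)\big)+O(r|g|).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:fold} (1)]
\step{1}{Bound for the value function}
We claim that $|g|+r|f|\le C\|\nabla Q\|$ near $0$. Fix a large constant
$\Lambda$. Where $|g|\ge\Lambda r|f|$, the claim follows from the expansion of
$\nabla_zQ$. Elsewhere $|g|<\Lambda r|f|=O(r^3)$. There $z=O(r^2)$, so that
$\|y\|\ge r/2$ and $\|\nabla_yQ\|\ge|f|(\|Hy\|-Cr^2)\ge r|f|/C$. This proves the
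claim.

As $f=O(r^2)$, it follows that $|F|^{3/2}\le C\|\nabla Q\|$. By Lemma
\ref{lem:loj} (1),
\begin{equation}\label{eq:V32}
V\le C|F|^{3/2}\qquad\text{near }0.
\end{equation}
Let $x$ be a nonconstant optimal trajectory with limit $0$, and let
$\ell(t)\coloneqq\int_t^\infty|F(x)|\,ds$ be its remaining length. By Lemma
\ref{lem:rate}, for large $t$,
\begin{equation}\label{eq:ell}
r\le\ell,\qquad\ell\le C|F|^{1/2},\qquad\ell\le C/t .
\end{equation}

\step{2}{The convergence is exponential or of order $1/t$}
By \eqref{eq:EL} and \eqref{eq:taylor}, the function $g(t)=g(x(t))$ satisfies
\[
\ddot g=Dg(x)\nabla Q(x)+D^2g(x)(\dot x,\dot x)=AA^*g+O(r|F|)=AA^*g+O(r|g|+r^3).
\]
Hence there are $a>0$ and $t_0$ such that
$\frac{d^2}{dt^2}|g|\ge a^2|g|-C\ell^3$ at all times $t\ge t_0$ at which
$g\ne0$. Since $g\to0$, the maximum principle gives
\[
|g(t)|\le Ce^{-at}+C\int_{t_0}^\infty e^{-a|t-s|}\ell(s)^3ds\le C\big(h(t)+\ell(t)^3\big),
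\]
where $h(t)\coloneqq e^{-at}+\int_{t_0}^te^{-a(t-s)}\ell(s)^3ds$. Note that
$\dot h=-ah+\ell^3$. By \eqref{eq:ell}, both $h$ and $g$ are $O(t^{-3})$.

We have $-\dot\ell=|F|\le C_1(h+\ell^2)$ for some $C_1$. Set
$\gamma\coloneqq2C_1/a$ and $u\coloneqq\ell-\gamma h$. For large $t$,
\[
-\dot u\le-C_1h+C_1\ell^2+\gamma\ell^3\le-C_1h+4C_1(u^2+\gamma^2h^2)\le4C_1u^2 .
\]
If $u\le0$ for all large $t$, then eventually
$\dot h\le-ah+\gamma^3h^3\le-ah/2$, and $r\le\ell\le\gamma h$ decays
exponentially. Otherwise $u$ is positive at some large time, and the differential
inequality gives $\ell\ge u\ge1/(Ct)$ from then on.

We assume the second case from now on. By \eqref{eq:ell}, $|F|\ge1/(Ct^2)$. Since
$g=O(t^{-3})$ and $f=O(r^2)$, we get $r\ge1/(Ct)$. Then \eqref{eq:taylor} yields
\begin{equation}\label{eq:reduced}
\begin{gathered}
z=O(t^{-2}),\qquad C^{-1}\le t\|y\|\le C,\qquad F=q(y)\nu+O(t^{-3}),\\
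\dot x=O(t^{-2}),\qquad\ddot y=q(y)Hy+O(t^{-4}).
\end{gathered}
\end{equation}

\step{3}{Proof of \eqref{eq:slow}}
Set $Y(s)\coloneqq t\,y(t)$, with $t=e^s$. By \eqref{eq:reduced}, $Y$ and $Y'$ are
bounded, $Y$ stays away from $0$, and
\begin{equation}\label{eq:Y}
Y''-3Y'=q(Y)HY-2Y+O(e^{-s}).
\end{equation}
The bounded function $\frac12\|Y'\|^2-\frac12q(Y)^2+\|Y\|^2$ has derivative
$3\|Y'\|^2+O(e^{-s})$. Hence $Y'\in L^2$. As $Y''$ is bounded, $Y'\to0$.
Integrating \eqref{eq:Y} over $[s,s+1]$, we see that every limit point $v$ of $Y$
is a nonzero solution of $q(v)Hv=2v$. These solutions form the finitely many
disjoint spheres
\[
\{v\mid Hv=\lambda v,\ \|v\|=2/|\lambda|\},
\]
on which $q=2/\lambda$. The set of limit points is connected, so it lies in one of
them. With \eqref{eq:reduced}, this gives \eqref{eq:slow}.

\step{4}{The eigenvalue $\lambda$ is admissible}
Let $He_0=\lambda'e_0$, with $\|e_0\|=1$ and $\lambda'\ne\lambda$. For large $t$,
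let $e(t)$ be the normalized orthogonal projection of $e_0$ onto $\ker Dg(x(t))$.
Since $g$ is a submersion, $e=e_0+O(t^{-1})$ and $\dot e=O(t^{-2})$. By Step 3,
$\langle y,e_0\rangle=o(t^{-1})$, whence
\[
DF(x)e=\langle\nabla f,e\rangle\,\nu
=\big(\lambda'\langle y,e_0\rangle+O(t^{-2})\big)\nu=o(t^{-1}).
\]
Therefore
\[
D^2Q(x)(e,e)=|DF(x)e|^2+F(x)\cdot D^2F(x)(e,e)
=\Big(\frac{2\lambda'}\lambda+o(1)\Big)\frac1{t^2}.
\]
For $T$ large and $\phi\in C_c^\infty(T,+\infty)$, the second variation of $K$ in
the direction $\phi e$ is nonnegative. Since $\langle e,\dot e\rangle=0$, this reads
\[
\int_T^\infty\dot\phi^2+\Big(\frac{2\lambda'}\lambda+o(1)\Big)\frac{\phi^2}{t^2}\,dt\ge0,
\]
where $o(1)$ is a function of $t$ independent of $\phi$. The constant $\frac14$ in
Hardy's inequality $\int\dot\phi^2\ge\frac14\int\phi^2/t^2$ is sharp on every
half-line $(T,+\infty)$. Hence $2\lambda'/\lambda\ge-\frac14$, which is
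\eqref{eq:adm}.
\end{proof}

For the converse we start from a slow extremal. It is obtained by perturbing the
self-similar solution $v/t$, in the spirit of Adams and Simon \cite{AS}. The proof
is in the Appendix.

\begin{lemma}\label{lem:orbit}
Under the assumptions of Proposition \ref{prop:fold} (2), there are
$\sigma\in(0,\frac14)$ and a solution $x_*$ of $\ddot x=\nabla Q(x)$, defined for
large $t$, such that
\[
x_*=\frac vt+O(t^{-1-\sigma}),\qquad\dot x_*=O(t^{-2}),\qquad
F(x_*)=\frac{2\nu}{\lambda t^2}+O(t^{-2-\sigma}).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:fold} (2)]
It suffices to show that $x_*$ is optimal on $[t_1,+\infty)$ for $t_1$ large, and
then to shift time. In this proof $K$ is the cost on $[t_1,+\infty)$, and all
constants are independent of $t_1$.

\step{1}{Localization of the competitor}
Let $x$ be an optimal trajectory on $[t_1,+\infty)$ with $x(t_1)=x_*(t_1)$. Its
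limit $x_\infty$ need not be $0$. We have $V(x(t_1))\le K(x_*)\le Ct_1^{-3}$. By
\eqref{eq:V32} and Lemma \ref{lem:rate}, $x$ stays near $0$,
$V(x(t))\le Ct^{-3}$, and $\|x(t)-x_\infty\|\le C/t$. Hence
$\xi\coloneqq x-x_*$ satisfies, for some $C_2$,
\begin{equation}\label{eq:xi}
\xi(t_1)=0,\qquad\|\xi(t)-x_\infty\|\le C_2/t,\qquad\|x_\infty\|\le C_2/t_1 .
\end{equation}

\step{2}{Comparison of the costs}
Set $F_*\coloneqq F(x_*)$. Integrating by parts and using
$\ddot x_*=DF(x_*)^*F_*$, we get
\[
K(x)-K(x_*)=\int_{t_1}^\infty\tfrac12\|\dot\xi\|^2+\tfrac12|F(x)-F_*|^2+E\,dt,
\]
where $E\coloneqq F_*\cdot\big(F(x)-F_*-DF(x_*)\xi\big)$. Let
$\rho\coloneqq t^{-\sigma}+\|\xi\|$ and let $\xi_z$ be the component of $\xi$ in
$N^\perp$. By Taylor's formula, Lemma \ref{lem:orbit} and \eqref{eq:adm},
\[
E\ge\frac{D^2f(0)(\xi,\xi)}{\lambda t^2}-C\frac{\rho\|\xi\|^2}{t^2}
\ge-\frac{\|\xi\|^2}{8t^2}-C\frac{\|\xi_z\|\,\|\xi\|+\rho\|\xi\|^2}{t^2}.
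\]
Moreover $g(x)-g(x_*)=A\xi_z+O(\rho\|\xi\|)$, so that
$\|\xi_z\|\le C|F(x)-F_*|+C\rho\|\xi\|$. By Young's inequality,
\begin{equation}\label{eq:compare}
K(x)-K(x_*)\ge\frac{\mathcal H}2
-C\int_{t_1}^\infty\big(t^{-\sigma}+\|\xi\|\big)\frac{\|\xi\|^2}{t^2}\,dt,
\end{equation}
where
\[
\mathcal H\coloneqq\int_{t_1}^\infty\|\dot\xi\|^2-\frac{\|\xi\|^2}{4t^2}\,dt
=\int_{t_1}^\infty t\,\Big\|\frac d{dt}\frac{\xi}{\sqrt t}\Big\|^2dt\ge0 .
\]
The last equality holds because $\xi$ is bounded and $\xi(t_1)=0$.

\step{3}{Absorption of the error}
By the Cauchy--Schwarz inequality, $\|\xi(t)\|^2\le\mathcal H\,t\log t$. Set
$T\coloneqq2C_2/\|x_\infty\|\in[2t_1,+\infty]$. By \eqref{eq:xi},
\[
\|\xi(t)\|\le\frac{3C_2}t\ \text{ for }t\le T,\qquad
\|\xi(t)\|\le\tfrac32\|x_\infty\|\le3\|\xi(T)\|\ \text{ for }t\ge T.
\]
If $T$ is finite, it follows that
\[
\int_T^\infty\frac{\|\xi\|^3}{t^2}\,dt\le\frac{27\|\xi(T)\|^3}T
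\le81\,C_2\,\mathcal H\,\frac{\log T}T .
\]
The rest of the integral in \eqref{eq:compare} is at most
$\mathcal H\int_{t_1}^\infty(t^{-1-\sigma}+3C_2t^{-2})\log t\,dt$. In both bounds
the coefficient of $\mathcal H$ tends to $0$ as $t_1\to+\infty$. For large $t_1$
we conclude that $K(x)-K(x_*)\ge\mathcal H/4\ge0$. Hence $x_*$ is optimal.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fixed}}\label{subsec:fixed}

We apply the general results to $Q=\frac12\hat G_c$. The value function is denoted
by $V_c$.

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
By Lemmas \ref{lem:growth} and \ref{lem:loj}, an optimal trajectory converges
exponentially unless its limit is a collinear zero of $F\coloneqq B-c$. Such a zero
is a fold, by Lemma \ref{lem:spec} and because $G_0$ is invariant under rigid
rotations. By Proposition \ref{prop:fold}, it remains to list the collinear
configurations which have an admissible eigenvalue. As $n\ge3$, there are four
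cases.
\begin{itemize}
\item $n_-=0$. Then $|c|=1$, and the eigenvalue $1$ is admissible.
\item $n_+,n_-\ge2$. The spectrum lies in $[-1,1]$ and contains both endpoints. No
eigenvalue is admissible.
\item $I_-=\{j\}$. Then $m_j\le\frac12$, $|c|=1-2m_j$, and the eigenvalues are $1$
and $-|c|$. The second is never admissible. The first is admissible if and only if
$1-2m_j\le\frac18$, that is, $m_j\ge\frac7{16}$.
\item $I_+=\{j\}$. Then $m_j\ge\frac12$, $|c|=2m_j-1$, and the eigenvalues are $-1$
and $-|c|$. The first is admissible.
\end{itemize}
Rotating these configurations, we obtain every load of the given modulus.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{subsec:main}

Recall that $\int_t^\infty\hat G_c(\Phi)\,ds=V_c(\Phi(t))$ along optimal
trajectories. As $R_\delta$ is nonincreasing, it is enough to prove the lower
bounds for large $t$. In parts (1) and (2) we have $n\ge3$ and $b=0$, so that
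$\hat G_c=G_c$ for $|c|\le1$.

\begin{proof}[Proof of Proposition \ref{prop:main} (1)]
\step{1}{The limit is not collinear}
Let $\Phi$ be optimal, with data in $\mathscr D_\delta$. By Proposition
\ref{prop:fixed} it converges exponentially, with constants which may depend on
$\Phi$. By \eqref{eq:EL}, all the angles solve the same scalar equation
\begin{equation}\label{eq:pend}
\ddot\theta=\big(B(\Phi(t))-c\big)\cdot ie^{i\theta}.
\end{equation}
Suppose that the limit is collinear. Since $n\ge3$, two masses have the same
limit. The difference $d$ of their angles, suitably lifted, satisfies
$d,\dot d\to0$ and $|\ddot d|\le Ce^{-\mu t}|d|$. Integrating twice from infinity,
\[
\sup_{[T,+\infty)}|d|\le C\mu^{-2}e^{-\mu T}\sup_{[T,+\infty)}|d| .
\]
Thus $d=0$ for large times, and then for all times by uniqueness for
\eqref{eq:pend}. This is impossible, because the initial positions are distinct.

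\step{2}{Uniform estimate near a non-collinear configuration}
Let $\overline\Phi$ be non-collinear and $\bar c=B(\overline\Phi)$. By the Implicit
Function Theorem, $\dist(\Phi,\mathscr S_c)\le C|B(\Phi)-c|$ for $(c,\Phi)$ near
$(\bar c,\overline\Phi)$. As $B$ is Lipschitz, \eqref{eq:path} gives
\begin{equation}\label{eq:regular}
V_c(\Phi)\le C_0\,G_c(\Phi)\qquad\text{for $(c,\Phi)$ near $(\bar c,\overline\Phi)$.}
\end{equation}
By Lemma \ref{lem:rate}, optimal trajectories with data in a smaller neighborhood
$\mathscr U$ of $(\bar c,\overline\Phi)$ remain in the region where
\eqref{eq:regular} holds. They satisfy \eqref{eq:exp} with common constants.

\step{3}{Conclusion by compactness}
If the assertion is false, there are optimal trajectories $\Phi^k$, with data
$(c_k,\Phi^k_0)\in\mathscr D_\delta$, which violate \eqref{eq:exp} with $C=k$ and
$\mu=1/k$. By \eqref{eq:EL}, their first and second derivatives are bounded. Up to
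a subsequence, $(c_k,\Phi_0^k)\to(c,\Phi_0)\in\mathscr D_\delta$ and
$\Phi^k\to\Phi$ in $C^1_{loc}$.

We check that $\Phi$ is optimal. Let $\Psi$ be an optimal trajectory with data
$(c,\Phi_0)$. By Step 1, \eqref{eq:regular} holds near its limit. For $T$ large,
follow $\Psi+\Phi_0^k-\Phi_0$ up to time $T$ and then continue optimally. This gives
\[
\limsup_{k\to\infty}V_{c_k}(\Phi_0^k)\le V_c(\Phi_0)+C_0\,G_c(\Psi(T)).
\]
Letting $T\to+\infty$ and using Fatou's Lemma, we get $J_c(\Phi)\le V_c(\Phi_0)$.

By Step 1 again, the limit $\overline\Phi$ of $\Phi$ is not collinear. Let
$\mathscr U$ be the neighborhood of $(c,\overline\Phi)$ given by Step 2. For some
fixed $T$ and all large $k$ we have $(c_k,\Phi^k(T))\in\mathscr U$. On $[0,T]$ the
left-hand side of \eqref{eq:exp} is uniformly bounded. Hence these $\Phi^k$ satisfy
\eqref{eq:exp} with common constants, a contradiction.
\end{proof}

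\begin{proof}[Proof of Proposition \ref{prop:main} (2)]
\step{1}{Upper bound}
By Lemma \ref{lem:rate} with $\alpha=\frac12$, it suffices to prove
\begin{equation}\label{eq:uniform32}
V_c(\Phi)\le C|B(\Phi)-c|^{3/2},\qquad\forall\,\Phi\in\T^n,\ |c|\le1-\delta .
\end{equation}
The functions $V_c$ are uniformly bounded. By compactness, we only need to work
near a pair $(\bar c,\overline\Phi)$ with $B(\overline\Phi)=\bar c$ and
$|\bar c|<1$. In view of \eqref{eq:regular}, we may assume that $\overline\Phi$ is
collinear.

Since $m_1<\frac12\le M_+$, we have $n_+\ge2$. If $\bar c=0$, also $n_-\ge2$. By
Lemma \ref{lem:spec}, $H$ has eigenvalues of both signs. Write
$B-\bar c=f\nu+g\,i\nu$, with $f$ and $g$ real. Take $g$ as a local coordinate and
apply the Morse Lemma with parameters to $f$, in the directions of two
eigenvectors with eigenvalues of opposite signs. We obtain coordinates
$(u_+,u_-,w,g)$ centered at $\overline\Phi$, in which
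\[
f=u_+^2-u_-^2+f_0(w,g).
\]
Let $(c,\Phi)$ be close to $(\bar c,\overline\Phi)$ and $p\coloneqq|B(\Phi)-c|$.
First move the coordinate $g$ to the value required by $c$. This path has length
$O(p)$, so $|B-c|=O(p)$ along it. Then increase either $|u_+|$ or $|u_-|$, until
$f$ takes the value required by $c$. This path has length $O(\sqrt p)$, and
$|B-c|$ decreases to $0$ along it. Now \eqref{eq:path} gives \eqref{eq:uniform32}.

\step{2}{Lower bound}
Take $c=1-2m_1\in(0,\frac18]$ and $\overline\Phi=(\pi,0,\dots,0)$. The eigenvalue
$1$ is admissible. By Lemma \ref{lem:spec}, it has an eigenvector $v$ of norm $2$
with $v_2,\dots,v_n$ pairwise distinct. Proposition \ref{prop:fold} (2) gives an
optimal trajectory with $\Phi(t)=\overline\Phi+v/t+o(1/t)$ and
$t^4G_c(\Phi(t))\to4$. At a large enough time the positions of the masses are
pairwise distinct. The tail starting at that time has data in $\mathscr D_\delta$
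for all small $\delta$. Therefore
$\liminf_{t\to+\infty}t^3R_\delta(t)\ge\frac43$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main} (3)]
\step{1}{Upper bound}
By Lemma \ref{lem:rate} with $\alpha=0$, it suffices to prove
\begin{equation}\label{eq:uniform1}
V_c\le C\,\hat G_c^{1/2}\quad\text{on }\T^n,\qquad\forall\,|c|\le1 .
\end{equation}
By \eqref{eq:path}, we need a path of uniformly bounded length from any
configuration to $\mathscr S_c$, on which $G_c$ never exceeds its initial value.

Assume $c\ge0$. A rigid rotation through at most $\pi$ makes $B$ equal to a real
number $s\in[b,1]$, without increasing $G_c$. From there we construct two paths of
bounded length on which $B$ is real. The first keeps $B\ge s$ and ends with $B=1$.
The second keeps $B\le s$ and ends with $B=b$. One of them, stopped at the first
time when $B=\max\{b,c\}$, is the required path.

\emph{First path.} Turn the masses to the angle $0$, one at a time and along the
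shorter arcs. Then $\re B$ increases strictly, and $B$ describes at most $n$
circular arcs. Now subtract $\arg B$ from all the angles, at every instant. On the
corrected path $B$ is real and $B\ge s$. If $s=0$, then $\arg B$ has a limit at the
initial instant, and we begin with the corresponding rigid rotation. A ray meets a
circle at most twice, so the total variation of $\arg B$ on each arc is at most
$4\pi$. Hence the length is bounded in terms of $n$.

\emph{Second path.} Let $B'$ be the resultant of the masses $2,\dots,n$, so that
$|B'|\le1-m_1\le m_1$. If $B'\ne0$, turn the first mass along the shorter arc until
it is opposite to $B'$. Then $|B|$ decreases, and $B$ describes a circular arc. We
keep $B\ge0$ by the same correction as before. At the end $\theta_1=0$ and
$B'\le0$, after a further rigid rotation if $B=0$. Finally, keep the first mass
fixed and apply the first construction to the masses $2,\dots,n$ alone, with the
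angle $\pi$ in place of $0$. This proves \eqref{eq:uniform1}.

\step{2}{Small loads}
Let $c=-\varepsilon$, with $0<\varepsilon\le\frac12$, and
$\kappa\coloneqq(b\varepsilon+\varepsilon^2)^{1/2}$. The constants below are
independent of $\varepsilon$. We have $0\le\inf G_0-\inf G_c\le2b\varepsilon$ and
$|B|\le b+\hat G_0^{1/2}$. Hence
\begin{equation}\label{eq:close}
|\hat G_c-\hat G_0|\le2\varepsilon|B|+\varepsilon^2+2b\varepsilon
\le\tfrac12\hat G_0+4\kappa^2 .
\end{equation}
Join $\Phi$ by a segment to a nearest point of $\Gamma$. By \eqref{eq:Gamma}, its
length $L$ is at most $C\hat G_0(\Phi)^{1/4}$. Furthermore,
$\hat G_0\le C\hat G_0(\Phi)$ along it. Indeed, if $b>0$, then $\hat G_0$ is
comparable to $\dist(\cdot,\Gamma)^2$. If $b=0$, then $B$ vanishes on $\Gamma$ and
differs from its affine interpolant on the segment by $O(L^2)=O(|B(\Phi)|)$.

On $\Gamma$ we have $V_c\le C\kappa$, by \eqref{eq:uniform1} and \eqref{eq:close}.
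Thus \eqref{eq:path} and \eqref{eq:close} give
$V_c\le C\hat G_0^{1/4}(\hat G_0^{1/2}+\kappa)+C\kappa$. Using \eqref{eq:close}
once more, we find $C_3$ such that
\begin{equation}\label{eq:twoscale}
V_c\le C_3\big(\hat G_c^{3/4}+\kappa\big)\qquad\text{on }\T^n.
\end{equation}

\step{3}{Lower bound}
Take $\Phi_0$ close to $\Gamma$, with $\theta_1=0$ and pairwise distinct
positions. Let $\Phi$ be optimal with data $(-\varepsilon,\Phi_0)$, and let $\tau$
be the first time at which $V_c(\Phi)\le2C_3\kappa$. On $[0,\tau)$,
\eqref{eq:twoscale} gives $V_c(\Phi)\le2C_3\hat G_c(\Phi)^{3/4}$. By Lemma
\ref{lem:rate}, the length covered before time $\tau$ is at most
$CV_c(\Phi_0)^{1/3}$. By \eqref{eq:close} and \eqref{eq:twoscale}, we can fix
$\Phi_0$ so that this is at most $\frac18$ for all small $\varepsilon$.

Given a large $t$, choose $\varepsilon$ so that $\kappa=1/(128\,C_3t)$. If
$t>\tau$, the length covered during $[\tau,t]$ is at most
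$(2C_3\kappa t)^{1/2}=\frac18$, by the Cauchy--Schwarz inequality. Since
$|\dot\theta_1|\le\sqrt2\,\|\dot\Phi\|$, in any case
$|\theta_1(t)|\le\sqrt2/4<\pi/6$.

In the region $|\theta_1|\le\pi/3$, \eqref{eq:heavy} gives
$|B-c|\ge\re\big((B+\varepsilon)e^{-i\theta_1}\big)\ge b+\varepsilon/2$. As
$\inf G_c\le b^2$, we have $\hat G_c\ge\kappa^2/4$ there. The trajectory must
therefore leave this region after time $t$, and
\[
\int_t^\infty\hat G_c(\Phi)\,ds=\int_t^\infty\hat G_c(\Phi)^{1/2}\,\|\dot\Phi\|\,ds
\ge\frac\kappa2\cdot\frac\pi{6\sqrt2}\ge\frac1{Ct}.
\]
Since $\Phi_0$ does not depend on $t$, all these data lie in $\mathscr D_\delta$
for small $\delta$. This finishes the proof.
\end{proof}

\section{Conclusions and perspectives}

The worst-case performance of an optimally driven head, for loads bounded away from
capacity and separated initial positions, is decided by its heaviest mass. For
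instance, the shares $(0.4,0.3,0.3)$ give exponential decay, the shares
$(0.45,0.3,0.25)$ give $t^{-3}$, and the shares $(0.5,0.5)$ and $(0.5,0.25,0.25)$
give $t^{-1}$. The two thresholds have different causes. From $1/2$ on, a small
load may force a slow rotation of the whole configuration. From $7/16$ on, it can
be optimal to gather the lighter masses slowly, opposite to the heaviest one.

The number $7/16$ relies on a common radius and on the kinetic energy as the cost
of the control. For other constant weights, Proposition \ref{prop:fold} still
applies, and the eigenvalues in Lemma \ref{lem:spec} have to be recomputed. We have
not treated masses which cannot pass each other, nor zeros of $F$ of corank greater
than one. Moreover, the constants in \eqref{eq:exp} come from a compactness
argument, and it would be useful to estimate them.

\appendix
\section{Proof of Lemma \ref{lem:orbit}}

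\begin{proof}[Proof of Lemma \ref{lem:orbit}]
\step{1}{Change of unknowns}
By the Implicit Function Theorem, the set $\{g=0\}$ is near $0$ a graph
$z=\chi(y)$, with $\chi(y)=O(\|y\|^2)$. We look for a solution of the form
\[
y=\frac vt+\eta,\qquad z=\chi(y)+\zeta .
\]
For $\sigma\in(0,\frac14)$ and $t_0$ large, let $\mathscr B$ be the set of pairs
$(\eta,\zeta)$ in $C^1([t_0,+\infty);N)\times C^0([t_0,+\infty);N^\perp)$ such that
\[
\|\eta\|+t\|\dot\eta\|\le t^{-1-\sigma},\qquad\|\zeta\|\le t^{-5/2}.
\]
All constants below are independent of $t_0$. On $\mathscr B$ we have
$r=O(t^{-1})$, $z=O(t^{-2})$ and
\begin{equation}\label{eq:onB}
g=A\zeta+O(t^{-7/2}),\qquad f=q(y)+O(t^{-3}).
\end{equation}
By \eqref{eq:taylor}, $\nabla_yQ=q(y)Hy+O(t^{-7/2})$ and
$\nabla_zQ=A^*A\zeta+O(t^{-3})$. The equation $\ddot x=\nabla Q(x)$ is equivalent to
\[
\ddot y=\nabla_yQ,\qquad
\ddot\zeta=\nabla_zQ-D\chi(y)\nabla_yQ-D^2\chi(y)(\dot y,\dot y).
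\]
Since $q(v)Hv=2v$, this system takes the form
\begin{equation}\label{eq:system}
\ddot\eta-t^{-2}S\eta=E_1,\qquad\ddot\zeta-A^*A\zeta=E_2,
\end{equation}
where $S\eta\coloneqq q(v)H\eta+\langle Hv,\eta\rangle Hv$. Here $E_1$ and $E_2$ are
continuous functions of $(t,\eta,\dot\eta,\zeta)$, with $E_1=O(t^{-3-2\sigma})$ and
$E_2=O(t^{-3})$ on $\mathscr B$.

\step{2}{The linear problems}
The operator $S$ is symmetric. Its eigenvalues are $6$, in the direction of $v$,
and numbers of the form $2\lambda'/\lambda\ge-\frac14$. Each of them can be written
as $p(p-1)$ with $p$ real, and
\[
\frac{d^2}{dt^2}-\frac{p(p-1)}{t^2}
=\Big(\frac d{dt}+\frac pt\Big)\Big(\frac d{dt}-\frac pt\Big).
\]
If $|E(t)|\le t^{-\gamma}$, the equation $\dot w+pw/t=E$ has the solution
$w=t^{-p}\int^ts^pE(s)\,ds$. We integrate from $t_0$ if $p+1>\gamma$, and from
$+\infty$ if $p+1<\gamma$. In both cases $|w|\le t^{1-\gamma}/|p+1-\gamma|$. Fix
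$\sigma$ outside a finite set, so that this applies to both factors and to all the
eigenvalues. We obtain a linear solution operator for the first equation in
\eqref{eq:system}, with $\|\eta\|+t\|\dot\eta\|\le Ct^{-1-2\sigma}$.

For the second equation, on the eigenspace of an eigenvalue $a^2$ of $A^*A$, with
$a>0$, we take $\zeta(t)=-\frac1{2a}\int_{t_0}^\infty e^{-a|t-s|}E_2(s)\,ds$. Then
$\|\zeta\|+\|\dot\zeta\|\le Ct^{-3}$.

\step{3}{Conclusion}
Composing these operators with $(E_1,E_2)$, we get a map which sends $\mathscr B$
into itself if $t_0$ is large. The set $\mathscr B$ is closed and convex in
$C^1_{loc}\times C^0_{loc}$. The map is continuous by dominated convergence. Its
image is relatively compact by the Arzel\`a--Ascoli Theorem, since $\ddot\eta$ and
$\dot\zeta$ are uniformly bounded there. The Schauder--Tychonoff Theorem gives a
fixed point, hence a solution $x_*$. The required estimates follow from Step 2,
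\eqref{eq:onB} and $q(v)=2/\lambda$.
\end{proof}

\end{document}
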